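# A Short Proof of the Learning Rates of Coefficient Regularization with Indefinite Kernels for Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan and Sun established learning rates for coefficient regularized regression with an indefinite kernel on block-wise streaming data. We give a short, self-contained proof of both of their theorems. One sample point is added to a data block, which reduces the error of the local estimator to the in-sample error of a finite ridge regression. Matrix algebra and second moments bound the latter, and Jensen's inequality passes from one block to the stream. No reproducing kernel Hilbert space, fourth moment or concentration inequality is needed. The argument covers all parameter ranges at once and also gives faster rates.**

***Index Terms*—learning theory, indefinite kernel, coefficient regularization, streaming data, leave-one-out analysis**

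## I. Introduction

When data arrive in blocks, a regression function can be learned by fitting each block separately and keeping a running average of the fits. Zheng, Sun and Wu [2] studied this scheme for kernel ridge regression. Pan and Sun [1] treated kernels that need be neither symmetric nor positive semi-definite, using coefficient and kernel based regularization regression (CKRR) on each block. Our purpose is to simplify the proof of their results. We begin with the algorithm.

Let $\rho$ be a Borel probability measure on $X\times\mathbb R$, where $X$ is a compact metric space. Write $\rho_X$ for its marginal on $X$ and $f_\rho(x)=\mathbf E(y|x)$ for the regression function. Fix a continuous function $K:X\times X\to\mathbb R$. Given $\lambda>0$ and an i.i.d. sample $D=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, CKRR returns $f_{D,\lambda}=\sum_{j=1}^n\alpha_jK(\cdot,x_j)$, where $\alpha\in\mathbb R^n$ minimizes

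$$\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^n\alpha_jK(x_i,x_j)-y_i\Big)^2+\lambda n\sum_{j=1}^n\alpha_j^2. \tag{1}$$

At time $s$, an i.i.d. block $D_s$ of size $n_s$ arrives and produces the local estimator $f_s=f_{D_s,\lambda_s}$. The global estimator at time $t$ is

$$F_t=\sum_{s=1}^t\frac{n_s}{N_t}f_s,\qquad N_t=\sum_{s=1}^tn_s. \tag{2}$$

The analysis in [1] builds on the integral operator theory of [3]–[6]. It uses two auxiliary reproducing kernel Hilbert spaces, resolvent bounds for non-self-adjoint sampling operators, and fourth moment estimates. The resulting bias and variance terms are then balanced case by case. Sharper, capacity dependent bounds for a single data set were obtained by Guo and Shi [7], also by operator methods. See [8] for distributed learning and [9] for distribution regression. In view of those works, we claim no novelty for the order of our local error bound. Our contribution is its elementary proof, together with the observation that it implies both theorems of [1] by convexity alone.

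Our main tool is the leave-one-out method of Bousquet and Elisseeff [10] and Zhang [11]. Sun and Wu [12] applied it to distributed kernel ridge regression, and Mourtada and Rosasco [13] used exchangeability for an elementary analysis of ridge regression. Those analyses of ridge regression work in a fixed hypothesis space. In (1) the space depends on the sample, so an extra point brings a new unknown as well as a new observation. Lemma III.1 handles both by subtracting two systems of normal equations. After that we use the classical fixed design split into bias and noise, as in [14].

## II. Assumptions and main results

We keep the three assumptions of [1].

**Assumption II.1.** *There is $M>0$ such that $|y|\le M$ almost surely.*

Put $k=\sup|K|$ and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The operator

$$L_Kh=\int_XK(\cdot,x')h(x')\,d\rho_X(x')$$

on $L^2_{\rho_X}$ is Hilbert–Schmidt and has norm at most $k$. Let $\sigma_l$ be its positive singular values. Let $\{\varphi_l\}$ and $\{\psi_l\}$ be the corresponding orthonormal systems of continuous singular functions, so that $L_K\psi_l=\sigma_l\varphi_l$. The Schmidt expansion reads

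$$K(x,x')=\sum_l\sigma_l\varphi_l(x)\psi_l(x')\quad\text{in }L^2_{\rho_X\times\rho_X}. \tag{3}$$

**Assumption II.2** (kernel condition, [4])**.** *There is $\kappa<\infty$ such that, for all $x\in X$,*

$$\sum_l\sigma_l\varphi_l^2(x)\le\kappa^2,\qquad\sum_l\sigma_l\psi_l^2(x)\le\kappa^2.$$

**Assumption II.3.** *For some $0<\beta\le2$ and $g_\rho\in L^2_{\rho_X}$, we have $f_\rho=(L_KL_K^*)^{\beta/2}g_\rho$.*

The operator $(L_KL_K^*)^{1/2}$ is denoted by $L_{K_0}$ in [1]. To state the two ranges of $\beta$ together, set

$$\theta_\beta=\min\Big\{\frac12,\frac2{2\beta+1}\Big\}=\begin{cases}\frac12,&0<\beta\le\frac32,\\[2pt] \frac2{2\beta+1},&\frac32<\beta\le2.\end{cases}$$

We write $P\preceq Q$ if $P\le CQ$ with a constant $C$ independent of the time, the sample sizes and the regularization parameters. The main results of [1] are the next two theorems.

**Theorem II.1** (Pan and Sun)**.** *Let Assumptions II.1–II.3 hold, and let $n_s\ge a_0s^p$ for all $s$, where $a_0,p>0$. Take $\lambda_s=n_s^{-\theta}$ with $\theta=\min\big\{\frac{2(1+p)}{3(1+p)+2p\beta},\theta_\beta\big\}$. Then*

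$$\mathbf E\|F_t-f_\rho\|_\rho^2\preceq N_t^{-\min\left\{\frac{2p\beta}{3(1+p)+2p\beta},\ \frac{p\beta\theta_\beta}{1+p}\right\}}.$$

**Theorem II.2** (Pan and Sun)**.** *Let Assumptions II.1–II.3 hold, and let $a_1s^p\le n_s\le a_2s^p$ for all $s$, where $0<a_1<a_2$ and $p>0$. Take $\lambda_s=n_s^{-\theta}$ with $\theta=\min\big\{\frac{2(1+p)}{(3+2\beta)p},\theta_\beta\big\}$. Then*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\preceq N_t^{-\min\left\{\frac{2\beta}{3+2\beta},\ \frac{p\beta\theta_\beta}{1+p}\right\}}.$$

We obtain both as special cases of one statement.

**Theorem II.3.** *Let Assumptions II.1–II.3 hold, and take $\lambda_s=n_s^{-\theta}$ with any $0<\theta\le\theta_\beta$. For arbitrary block sizes $n_s\ge1$,*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\preceq(t/N_t)^{\theta\beta}.$$

*In particular, if $n_s\ge a_0s^p$ for all $s$, where $a_0,p>0$, then*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\preceq N_t^{-\frac{p\beta\theta}{1+p}}.$$

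The proofs are completed in Section IV. We first make three comments.

1) The choice $\theta=\theta_\beta$ gives a rate at least as fast as those of Theorems II.1 and II.2. It is strictly faster when $\beta>\frac12$ and $p$ is large. For $\beta=2$ and $p\to\infty$, the exponent tends to $\frac45$ instead of $\frac47$.

2) Theorem II.3 needs neither an upper bound on $n_s$ nor independence between different blocks.

3) When the blocks are independent, as in [1], Assumption II.2 can be removed from Theorems II.1 and II.2. This supplement is proved in Remark IV.1.

## III. Error bound for local estimators

Fix a block $D$ of size $n$ and a parameter $0<\lambda\le1$, and write $f=f_{D,\lambda}$. Draw one more point $(x_0,y_0)$ from $\rho$, independently of $D$. Then

$$\mathbf E\|f-f_\rho\|_\rho^2=\mathbf E\big(f(x_0)-f_\rho(x_0)\big)^2. \tag{4}$$

Let $\mathbf y=(y_0,\dots,y_n)^\top$, and let $Sh=(h(x_0),\dots,h(x_n))^\top$ for a function $h$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. On random vectors in $\mathbb R^{n+1}$ we use the norm

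$$\|\xi\|_{\rm av}=\Big(\frac{\mathbf E|\xi|^2}{n+1}\Big)^{1/2},\qquad\text{so that}\quad\|Sh\|_{\rm av}=\|h\|_\rho.$$

Form the kernel matrix of all $n+1$ points, keeping the normalization $1/n$:

$$A=\frac1n\big[K(x_i,x_j)\big]_{i,j=0}^n=\begin{pmatrix}A_{00}&v^\top\\u&B\end{pmatrix}.$$

Here $B$ is $n\times n$. Since all entries are bounded by $k/n$,

$$|A_{00}|\le k/n,\qquad|u|,|v|\le k/\sqrt n,\qquad\|A\|\le2k. \tag{5}$$

The hat matrix of ridge regression with design $A$ is

$$H=AA^\top(\lambda I+AA^\top)^{-1},\qquad 0\le H\le I.$$

We shall twice apply to singular values the inequality

$$\frac{\tau}{\lambda+\tau^2}\le\frac1{2\sqrt\lambda},\qquad\tau\ge0. \tag{6}$$

The first lemma replaces $f$ by the vector of fitted values $H\mathbf y$.

**Lemma III.1.** *Under Assumption II.1,*

$$\mathbf E\|f-f_\rho\|_\rho^2\le2\|H\mathbf y-Sf_\rho\|_{\rm av}^2+\frac{4(k+k^2)^2M^2}{n^2\lambda^2}.$$

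*Proof:* A prime on a vector will mean that coordinate $0$ is deleted. With $c=n\alpha$, the functional (1) equals $\frac1n(|Bc-\mathbf y'|^2+\lambda|c|^2)$. Hence

$$(\lambda I+B^\top B)c=B^\top\mathbf y',\qquad f(x_0)=v^\top c.$$

Let $w\in\mathbb R^{n+1}$ minimize $|Aw-\mathbf y|^2+\lambda|w|^2$, and put $r=\mathbf y-Aw$. Then $Aw=H\mathbf y$ and $\lambda w=A^\top r$. The last $n$ rows of the second equation are

$$\lambda w'=r_0v+B^\top(\mathbf y'-w_0u-Bw').$$

Subtracting the equation for $c$ gives $(\lambda I+B^\top B)(w'-c)=r_0v-w_0B^\top u$. Since $(H\mathbf y)_0=A_{00}w_0+v^\top w'$, it follows that

$$(H\mathbf y)_0-f(x_0)=A_{00}w_0+v^\top(\lambda I+B^\top B)^{-1}(r_0v-w_0B^\top u).$$

The inverse has norm at most $1/\lambda$, and $\|(\lambda I+B^\top B)^{-1}B^\top\|\le1/(2\sqrt\lambda)$ by (6). Using (5) and $\lambda\le1$, we obtain

$$|(H\mathbf y)_0-f(x_0)|\le\frac{k+k^2}{n\lambda}\big(|r_0|+\sqrt\lambda\,|w_0|\big). \tag{7}$$

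Permuting the $n+1$ sample points leaves their joint law unchanged and permutes the coordinates of $r$, $w$ and $H\mathbf y-Sf_\rho$ accordingly. Thus $\mathbf E\xi_0^2=\|\xi\|_{\rm av}^2$ for each of these three vectors $\xi$. Comparing the minimizer $w$ with the zero vector gives $|r|^2+\lambda|w|^2\le|\mathbf y|^2\le(n+1)M^2$. Therefore

$$\mathbf E(r_0^2+\lambda w_0^2)\le M^2,\qquad\mathbf E\big((H\mathbf y)_0-f_\rho(x_0)\big)^2=\|H\mathbf y-Sf_\rho\|_{\rm av}^2.$$

The lemma now follows from (4), (7) and $(a+b)^2\le2a^2+2b^2$. ∎

In terms of the noise vector $\varepsilon=\mathbf y-Sf_\rho$, the in-sample error is

$$H\mathbf y-Sf_\rho=H\varepsilon-(I-H)Sf_\rho. \tag{8}$$

The next two lemmas bound its two parts.

**Lemma III.2.** *Under Assumption II.3,*

$$\|(I-H)Sf_\rho\|_{\rm av}\le\Big(1+\frac{5k^2}{\lambda\sqrt n}\Big)\lambda^{\beta/2}\|g_\rho\|_\rho.$$

*Proof:* For $h\in L^2_{\rho_X}$, coordinate $i$ of $(AS-SL_K)h$ is

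$$\frac1nK(x_i,x_i)h(x_i)+\frac1n\sum_{j\ne i}\big[K(x_i,x_j)h(x_j)-L_Kh(x_i)\big].$$

Given $x_i$, the $n$ bracketed terms are independent and centered, with variance at most $k^2\|h\|_\rho^2$. The coordinate therefore has second moment at most $(n^{-2}+n^{-1})k^2\|h\|_\rho^2$. The same argument applies to the transposed kernel, so

$$\|(AS-SL_K)h\|_{\rm av},\ \ \|(A^\top S-SL_K^*)h\|_{\rm av}\ \le\ k\sqrt{2/n}\,\|h\|_\rho. \tag{9}$$

Now take $h=(\lambda I+L_KL_K^*)^{-1}f_\rho$. For $\tau\ge0$ we have $\tau^{\beta/2}/(\lambda+\tau)\le(\lambda+\tau)^{\beta/2-1}\le\lambda^{\beta/2-1}$. Assumption II.3 thus gives $\|h\|_\rho\le\lambda^{\beta/2-1}\|g_\rho\|_\rho$. Sampling the identity $f_\rho=\lambda h+L_KL_K^*h$ yields, almost surely,

$$Sf_\rho=(\lambda I+AA^\top)Sh+(SL_K-AS)L_K^*h+A(SL_K^*-A^\top S)h.$$

Apply the contraction $I-H=\lambda(\lambda I+AA^\top)^{-1}$. The first term on the right becomes $\lambda Sh$. The other two are bounded by (9), since $\|L_K^*\|\le k$ and $\|A\|\le2k$. Hence

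$$\|(I-H)Sf_\rho\|_{\rm av}\le\big(\lambda+3k^2\sqrt{2/n}\big)\|h\|_\rho,$$

and $3\sqrt2<5$ finishes the proof. ∎

**Lemma III.3.** *Under Assumptions II.1 and II.2,*

$$\|H\varepsilon\|_{\rm av}^2\le\frac{M^2(k+2\kappa^2)}{2n\sqrt\lambda}.$$

*Proof:* Given the inputs, the $\varepsilon_i$ are independent and centered, with variance at most $M^2$. Since $H^2\le H$,

$$\|H\varepsilon\|_{\rm av}^2\le\frac{M^2}{n+1}\,\mathbf E\operatorname{tr}H. \tag{10}$$

Let $\tau_i$ be the singular values of $A$, and let $\|A\|_{\rm tr}=\sum_i\tau_i$ be its trace norm. By (6),

$$\operatorname{tr}H=\sum_i\frac{\tau_i^2}{\lambda+\tau_i^2}\le\frac{\|A\|_{\rm tr}}{2\sqrt\lambda}. \tag{11}$$

By Assumption II.2 and the Cauchy–Schwarz inequality, the series (3) converges at every point, and its sum is bounded by $\kappa^2$. This sum equals $K$ almost everywhere, hence almost surely at $(x_i,x_j)$ for $i\ne j$. So, almost surely,

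$$nA=\sum_l\sigma_l(S\varphi_l)(S\psi_l)^\top+\Delta,$$

where $\Delta$ is diagonal with entries bounded by $k+\kappa^2$. A rank one matrix $ab^\top$ has trace norm $|a||b|\le\frac12(|a|^2+|b|^2)$. The triangle inequality and Assumption II.2 now give

$$n\|A\|_{\rm tr}\le(n+1)\kappa^2+(n+1)(k+\kappa^2).$$

Substituting into (11) and (10) proves the lemma. ∎

**Proposition III.1.** *Under Assumptions II.1–II.3, if $n^{-1/2}\le\lambda\le1$, then*

$$\mathbf E\|f_{D,\lambda}-f_\rho\|_\rho^2\preceq\lambda^\beta+\frac1{n\sqrt\lambda}.$$

*Proof:* We have $\lambda\sqrt n\ge1$, and hence $(n\lambda)^{-2}\le\lambda^2\le\lambda^\beta$. Lemmas III.1 and III.2, together with (8), give

$$\mathbf E\|f_{D,\lambda}-f_\rho\|_\rho^2\preceq\lambda^\beta+\|H\varepsilon\|_{\rm av}^2. \tag{12}$$

Lemma III.3 bounds the last term. ∎

## IV. Learning rates of CKRR with streaming data

**Proof of Theorem II.3.** Since $0<\theta\le\frac12$, Proposition III.1 applies to every block. Since $\theta(\beta+\frac12)\le1$, it gives

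$$\mathbf E\|f_s-f_\rho\|_\rho^2\preceq n_s^{-\theta\beta}+n_s^{-1+\theta/2}\le2n_s^{-\theta\beta}.$$

Apply Jensen's inequality with the weights $n_s/N_t$, first to the convex function $\|\cdot\|_\rho^2$ and then to $z\mapsto z^{\theta\beta}$, which is concave because $\theta\beta\le1$. We get

$$\mathbf E\|F_t-f_\rho\|_\rho^2\preceq\sum_{s=1}^t\frac{n_s}{N_t}\Big(\frac1{n_s}\Big)^{\theta\beta}\le\Big(\frac t{N_t}\Big)^{\theta\beta}. \tag{13}$$

If $n_s\ge a_0s^p$, then $N_t\ge a_0t^{1+p}/(1+p)$. Hence $t/N_t\preceq N_t^{-p/(1+p)}$, which gives the second assertion. ∎

The last inequality in (13) and the bound on $t$ also appear in the proof of [1, Lemma IV.1].

**Proof of Theorems II.1 and II.2.** In each theorem, the prescribed $\theta$ lies in $(0,\theta_\beta]$ and the asserted rate is exactly $N_t^{-p\beta\theta/(1+p)}$. Both therefore follow from Theorem II.3, with $a_0=a_1$ for Theorem II.2. ∎

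**Remark IV.1** (removing the kernel condition)**.** *If the blocks are independent, Theorems II.1 and II.2 hold without Assumption II.2.*

Indeed, (10) and (12) do not use that assumption, and we always have $\operatorname{tr}H\le\operatorname{tr}(AA^\top)/\lambda\le4k^2/\lambda$. Thus

$$\mathbf E\|f_s-\mathbf Ef_s\|_\rho^2\le\mathbf E\|f_s-f_\rho\|_\rho^2\preceq\lambda_s^\beta+(n_s\lambda_s)^{-1}.$$

For the bias we use the noise-free comparison of [12]. Since $f_s$ is linear in the outputs, $\mathbf Ef_s$ does not change when each output $y$ is replaced by $f_\rho(x)$. For such data $\varepsilon=0$, so (12) and Jensen's inequality give $\|\mathbf Ef_s-f_\rho\|_\rho^2\preceq\lambda_s^\beta$. Put $\mu=p/(1+p)$. By independence and the summation in (13),

$$\begin{aligned}\mathbf E\|F_t-f_\rho\|_\rho^2&=\|\mathbf EF_t-f_\rho\|_\rho^2+\sum_{s=1}^t\frac{n_s^2}{N_t^2}\mathbf E\|f_s-\mathbf Ef_s\|_\rho^2\\&\preceq N_t^{-\mu\beta\theta}+N_t^{-1}\max_{s\le t}n_s^\theta.\end{aligned}$$

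In Theorem II.1 we have $n_s\le N_t$ and $\theta\le2/(3+2\mu\beta)\le1/(1+\mu\beta)$. In Theorem II.2 we have $n_s\le a_2t^p\preceq N_t^\mu$ and $\mu\theta\le2/(3+2\beta)\le1/(1+\beta)$. In both cases the last term is $\preceq N_t^{-\mu\beta\theta}$, which is the required rate.

## References

[1] W. S. Pan and H. W. Sun, "Coefficient dependent regularization regression with indefinite kernels for streaming data," manuscript revised July 11, 2023.

[2] X. Q. Zheng, H. W. Sun, and Q. Wu, "Regularized least square kernel regression for streaming data," *Communications in Mathematical Sciences*, vol. 19, no. 6, pp. 1533–1548, 2021.

[3] H. W. Sun and Q. Wu, "Least square regression with indefinite kernels and coefficient regularization," *Applied and Computational Harmonic Analysis*, vol. 30, no. 1, pp. 96–109, 2011.

[4] Q. Wu, "Regularization networks with indefinite kernels," *Journal of Approximation Theory*, vol. 166, pp. 1–18, 2013.

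[5] H. W. Sun and Q. Wu, "Indefinite kernel network with dependent sampling," *Analysis and Applications*, vol. 11, no. 5, 2013.

[6] M. J. Pang and H. W. Sun, "Distributed regression learning with coefficient regularization," *Journal of Mathematical Analysis and Applications*, vol. 466, no. 1, pp. 676–689, 2018.

[7] Z. C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, no. 3, pp. 662–701, 2019.

[8] L. Shi, "Distributed learning with indefinite kernels," *Analysis and Applications*, vol. 17, no. 6, pp. 947–975, 2019.

[9] Y. Mao, L. Shi, and Z. C. Guo, "Coefficient-based regularized distribution regression," arXiv:2208.12427, 2022.

[10] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[11] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Computation*, vol. 15, no. 6, pp. 1397–1437, 2003.

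[12] H. W. Sun and Q. Wu, "Optimal rates of distributed regression with imperfect kernels," *Journal of Machine Learning Research*, vol. 22, no. 171, pp. 1–34, 2021.

[13] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564, 2022.

[14] F. Bach, "Sharp analysis of low-rank kernel matrix approximations," arXiv:1208.2015, 2012.
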